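# Random Exploration in Noise-Free Bayesian Optimization: The Curse of Dimensionality and the Optimal Open-Loop Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noise-free Bayesian optimization in the unit ball of a reproducing kernel Hilbert space when the dimension $d$ is not treated as a constant. Lower bounds based on the posterior variance constrain only deterministic algorithms, and random linear measurements are known to break the curse of dimensionality. We show that exact function values do not. For squared exponential, product Matérn and Korobov kernels with any fixed parameters, every adaptive randomized algorithm needs exponentially many queries to bring its simple regret below a constant. The proof rests on a new masking inequality that requires neither observation noise nor compactly supported functions. We also develop a random exploration scheme showing that the inequality is sharp for open-loop algorithms. For the squared exponential kernel on $[0,1]^d$ with lengthscale $1\ll\ell\ll\sqrt{d/\log d}$, the open-loop query complexity is $2^{(1+o(1))d/(4\ell^2)}$, and adaptivity can at most halve the exponent.

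## 1 Introduction

### 1.1 Noise-Free Bayesian Optimization

In noise-free Bayesian optimization, a learner evaluates an unknown function $f$ exactly at points of its choice and seeks a maximizer. The function has norm at most one in the reproducing kernel Hilbert space (RKHS) of a known kernel. Salgia, Vakili and Zhao (2024) showed, under regularity assumptions, that open-loop random exploration matches greedy reduction of the posterior variance. Combined with domain shrinking, it gives order-optimal regret up to logarithmic factors.

These rates treat the dimension as a constant. They do not say how many queries are needed before learning begins, which is the main concern in high dimension. For deterministic algorithms, the posterior variance gives a lower bound: an adversary hides a peak where the variance is large. For a product kernel with a fixed lengthscale, this leads to a bound exponential in $d$.

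The argument fails against random exploration, because $f$ is fixed before the design is drawn. Its conclusion can fail too. Kunsch (2018) showed that $O(\varepsilon^{-2}d\log d)$ random *linear measurements* recover any function in the unit ball of a normalized Korobov space to uniform error $\varepsilon$, although deterministic methods need exponentially many.

Exact function values could plausibly do the same. They can be combined with arbitrarily large coefficients, which gives access to high derivatives and, for analytic kernels, to analytic continuation. We ask how much randomization can gain, and how close open-loop random exploration comes to the best possible algorithm.

### 1.2 Main Results

Our main tool is a lower bound that applies to any kernel (Theorem 3.1). Suppose that a peak at a random location $\theta$ factors as $u_\theta v_\theta$, and that the mismatched product $u_\theta v_{\theta'}$, with $\theta'$ independent, has mean squared norm $\kappa$. A small Gaussian combination of mismatched products then hides the peak from about $\kappa^{-1/2}$ adaptive queries, or $\kappa^{-1}$ open-loop queries. This has three consequences.

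**The curse of dimensionality.** For a broad class of product kernels, every randomized adaptive algorithm has simple regret at least $1/2-o(1)$, and linear cumulative regret, for exponentially many rounds (Theorem 3.4). The class contains the squared exponential (SE), product Matérn and Korobov kernels. In particular, the linear measurements in Kunsch's theorem cannot be replaced by function values.

**The exact open-loop exponent.** Consider the SE kernel on a box whose half-diagonal is $R$ lengthscales long. When the lengthscales are long compared with the sides and $R^2\gg\log d$, the open-loop query complexity is $2^{(1+o(1))R^2}$. Random exploration attains it, and no adaptive algorithm does better than $2^{(1/2-o(1))R^2}$ (Corollary 4.3).

**A common law for isotropic kernels.** Expand an isotropic kernel in powers of the inner product. In high dimension, $n$ open-loop queries resolve the terms up to degree about $\log_2 n$, and adaptive queries cannot get past degree about $2\log_2 n$ (Theorems 3.5 and 4.2). For Matérn kernels, this determines the minimax open-loop prediction error with its leading constant (Corollary 4.4).

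Our upper bounds concern the number of exact queries. We make no claim of computational efficiency.

### 1.3 Related Work

In fixed dimension, the results of Salgia et al. were followed by those of Iwazaki and Takeno (2025) and Iwazaki (2025), and by bounded regret at critical Matérn smoothness (arXiv:2612.50813). The corresponding lower bounds (Bull, 2011; Li and Scarlett, 2024) use compactly supported bumps. No such bumps exist for the SE kernel. For product Matérn kernels, a tensor power of a normalized bump has exponentially small height. Scarlett et al. (2017) avoid compact support by relying on observation noise. The noise-free bounds of Xu et al. (2024) cover general kernels, but only deterministic algorithms.

For deterministic uniform approximation in an RKHS, function values can be compared with arbitrary linear measurements at the cost of oversampling (Neumayer and Ullrich, 2026). Theorem 3.4 and Kunsch's result show that the gap is exponential for randomized algorithms. Krieg and Ullrich (2026, Section 8.1.2) survey the role of randomization, and Krieg (2026) studies it for optimization over general convex symmetric classes. Lower bounds valid for all linear measurements, such as the Gaussian bounds of Heinrich (1992), cannot give our conclusion, since it is false in that model.

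Hiding a spike in Gaussian noise is a standard route to query lower bounds (Simchowitz et al., 2018). The difficulty here is to control ill-conditioned combinations of queries. Meyer et al. (2025) meet the same difficulty for Kronecker queries and handle it with a conditioning assumption. Their model is not covered by our theorems.

Our Lemma 3.2 is an averaged form of the norm inequality for products of kernels (Aronszajn, 1950). Schur products were used for deterministic quadrature lower bounds by Vybíral (2020) and Hinrichs et al. (2021). Our upper bounds estimate a kernel expansion degree by degree, an idea also used for random features by Kar and Karnick (2012).

## 2 Problem Statement

### 2.1 RKHS and Kernel Classes

Let $k$ be a real kernel on $\mathcal X$ with $k(x,x)\le1$. We write $\mathcal H_k$ for its RKHS, $\|\cdot\|$ for the norm, and $\psi_x=k(\cdot,x)$. Thus $\|f\|_\infty\le\|f\|$. Euclidean norms are denoted by $|\cdot|$, and $c,C$ are positive absolute constants.

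A *product kernel* has the form $k(x,y)=\prod_{j=1}^d k_j(x_j,y_j)$ with $k_j(x_j,x_j)\le 1$. We impose the following condition on each factor.

**Assumption 2.1.** There are points $a,b$ with $k_j(a,a)=k_j(b,b)=1$ and functions $F,G\in\mathcal H_{k_j}$ such that
$$FG=k_j(\cdot,a)\,k_j(\cdot,b),\qquad \gamma_j:=\|F\|\,\|G\|<1 .$$

**Lemma 2.2.** *Assumption 2.1 holds in each of the following cases.*

1. *The kernel $k_j$ has unit diagonal, and $w\mathcal H_{k_j}\subseteq\mathcal H_{k_j}$ for some nonconstant function $w$.*
2. *The kernel is $k_j(x,y)=\exp(-(x-y)^2/(2\ell^2))$ on $[0,1]$. Here one can take $\gamma_j=e^{-1/(4\ell^2)}$.*

The first case covers every unit-diagonal kernel whose RKHS is a Sobolev space on an interval or a circle, including Matérn and Korobov kernels. It also covers every strictly positive definite unit-diagonal kernel on a finite set of at least two points.

By an *isotropic kernel* we mean
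$$k(x,y)=\int_{[0,\infty)} e^{-t|x-y|^2/2}\,d\mu(t)$$
for a probability measure $\mu$. These are exactly the continuous normalized radial kernels that are positive definite in every dimension (Schoenberg, 1938). For such kernels we scale the domain to lie in the unit ball.

**Definition 2.3.** The degree weights and the degree tail of an isotropic kernel are
$$a_j=\int e^{-t}\frac{t^j}{j!}\,d\mu(t),\qquad \tau(m)=\Big(\sum_{j\ge m}a_j\Big)^{1/2}.$$
On the unit sphere, $k(x,y)=\sum_j a_j(x\cdot y)^j$.

### 2.2 Problem Formulation

An algorithm chooses $x_1,\dots,x_n\in\mathcal X$ and observes each $f(x_t)$ exactly. Every query is a measurable function of a random seed and the earlier answers. The algorithm is *open-loop* if its queries depend only on the seed. It returns a point $\hat x$ or a function $\hat f$. The minimax simple regret and prediction error are
$$r_n=\inf\sup_{\|f\|\le1}\mathbb E\big[\sup f-f(\hat x)\big],\qquad e_n=\inf\sup_{\|f\|\le1}\mathbb E\|f-\hat f\|_\infty ,$$
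where the infima are over algorithms. Their open-loop versions are $r_n^{\rm ol}$ and $e_n^{\rm ol}$.

Maximizing $\hat f$ gives $r_n\le2e_n$ and $r_n^{\rm ol}\le2e_n^{\rm ol}$. Returning a uniformly chosen query shows that every algorithm has worst-case expected cumulative regret at least $Tr_T$ after $T$ rounds.

### 2.3 Preliminaries on Gaussian Masks

A finite family of functions $\Phi=(\phi_i)$ defines a random function $\Xi=\sum_i\xi_i\phi_i$, where the $\xi_i$ are independent standard Gaussians. We call it a *mask*. For a finite set $X\subseteq\mathcal X$ and $h\in\operatorname{span}\Phi$, let
$$\|h\|_{\Phi,X}=\min\Big\{|c|:\ \sum_i c_i\phi_i=h\text{ on }X\Big\}.$$
This is the signal-to-noise ratio of $h$ against $\Xi$ for the best linear combination of the values on $X$.

## 3 The Limits of Randomized Exploration

**Theorem 3.1.** *Let $\theta,\theta'$ be independent and uniform on a finite set $\Theta$. Let $u_\theta,v_\theta:\mathcal X\to\mathbb R$ be functions such that every product $u_\theta v_{\theta'}$ lies in $\mathcal H_k$ and*
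$$\mathbb E\|u_\theta v_{\theta'}\|^2\le\kappa .$$
*Suppose that each $h_\theta=u_\theta v_\theta$ has norm at most one, takes a value at least $\varepsilon>0$, and takes a value at most $\varepsilon_0\ge0$. Then*
$$e_n\ge\varepsilon-8(n^2\kappa)^{1/7},\qquad r_n\ge\frac{\varepsilon-\varepsilon_0}{2}-8(n^2\kappa)^{1/7}.$$
*The same bounds hold for $e_n^{\rm ol}$ and $r_n^{\rm ol}$ with $n\kappa$ in place of $n^2\kappa$.*

We outline the argument here. Appendix A contains the complete proof.

*Proof sketch.* The hard function is $\pm h_\theta$ plus a small mask. For adaptive and open-loop algorithms, respectively, we build the mask from the families
$$\Phi=\big(|\Theta|^{-1}u_av_b\big)_{a,b\in\Theta},\qquad \Phi_\theta=\big(|\Theta|^{-1/2}u_\theta v_b\big)_{b\in\Theta}.$$
Both masks have mean squared norm at most $\kappa$. The first lemma bounds the signal-to-noise ratio in terms of the number of queries alone.

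**Lemma 3.2.** *For every fixed set $X$ of at most $n$ points,*
$$\mathbb E\|h_\theta\|_{\Phi,X}\le n,\qquad \mathbb E\|h_\theta\|_{\Phi_\theta,X}\le\sqrt n .$$

The second lemma shows that it suffices to bound this ratio when the peak is absent.

**Lemma 3.3.** *Fix a deterministic algorithm, any finite family $\Phi$ with mask $\Xi$, and $h\in\operatorname{span}\Phi$. Let $\mathbb P_0$ and $\mathbb P_h$ be the laws of the transcript on the inputs $\Xi$ and $h+\Xi$, and let $X$ be the query set. For every $s>0$,*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_h)\le s/2+\mathbb P_0\big(\|h\|_{\Phi,X}>s\big).$$

The mask can be multiplied by nearly $\kappa^{-1/2}$ while its norm stays small. The sign of the peak is then undetectable. $\square$

Applying the theorem amounts to finding a good factorization. For product kernels, Assumption 2.1 supplies one in each coordinate.

**Theorem 3.4.** *Let $k$ be a product kernel whose factors satisfy Assumption 2.1, and put $\kappa=\prod_{j=1}^d\frac{1+\gamma_j}{2}$. Then*
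$$e_n\ge1-8(n^2\kappa)^{1/7},\qquad r_n\ge\frac{1-\kappa}{2}-8(n^2\kappa)^{1/7}.$$
*In particular, for the $d$-fold product of a fixed factor with constant $\gamma$, a prediction error below any fixed $\varepsilon<1$, or a simple regret below any fixed $\varepsilon<1/2$, requires*
$$n=\Omega\Big(\big(\tfrac{2}{1+\gamma}\big)^{d/2}\Big)$$
*queries, even with randomization and adaptivity.*

For isotropic kernels, we split off half of a power of $\theta\cdot x$.

**Theorem 3.5.** *Let $k$ be isotropic. Suppose that $\mathcal X$ contains the origin and all coordinatewise sign changes of a unit vector $\theta^*$. For an integer $m\ge1$, put*
$$\kappa_m=2(m+1)\,2^{-m}\exp\Big(\frac{m^2}{2}\sum_j(\theta^*_j)^4\Big).$$
*Then*
$$e_n\ge\tau(m)-8(n^2\kappa_m)^{1/7},\qquad e_n^{\rm ol}\ge\tau(m)-8(n\kappa_m)^{1/7}.$$
*The same bounds hold for $r_n$ and $r_n^{\rm ol}$ with $\tau(m)/2$ in place of $\tau(m)$.*

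For the unit ball or an inscribed cube, one can take $\sum_j(\theta_j^*)^4=1/d$.

## 4 Random Exploration on Planes

We now give an open-loop algorithm that matches the factor $2^{-m}$ in Theorem 3.5. It draws independent random planes through the origin and queries a small *block* of points in each. A block yields an estimate $Y(x)$ of $f(x)$ for every $x$. It uses the degrees below a parameter $M$, and its second moment is about $2^M$.

**Algorithm 1.** The inputs are an accuracy $\eta\in(0,1)$, a second-moment bound $V$, and an $\eta$-net $\mathcal N\subseteq\mathcal X$ for the distance $\|\psi_x-\psi_y\|$.

1. Query $\lceil8\log(|\mathcal N|/\eta)\rceil$ groups, each consisting of $\lceil4V/\eta^2\rceil$ independent blocks.
2. For $x\in\mathcal N$, let $\hat f(x)$ be the median of the group averages of $Y(x)$, clipped to $[-1,1]$.
3. Extend $\hat f$ to $\mathcal X$ by nearest neighbors. Return $\hat f$ and a maximizer in $\mathcal N$.

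Below, $x=r\theta$ with $r\in[0,1]$ and $|\theta|=1$.

### 4.1 The Squared Exponential Kernel

Let $k(x,y)=\exp(-R^2|x-y|^2/2)$, and suppose that the origin is an interior point of $\mathcal X$. The function $F(y)=e^{|y|^2/2}f(y/R)$ extends to an entire function. Write $F_m$ for its homogeneous part of degree $m$.

Draw a standard complex Gaussian vector $z=z_1+iz_2\in\mathbb C^d$, whose coordinates have unit second absolute moment. The block consists of the $M^2$ real points $h(az_1+bz_2)/R$, for integers $0\le a,b<M$ and a small step $h>0$. Finite differences on this grid approximate $F_m(z)$ for all $m<M$. Up to that approximation, the estimate is
$$Y(r\theta)=\operatorname{Re}\sum_{m<M}e^{-R^2r^2/2}(Rr)^mF_m(z)\,W_m(\theta\cdot z),\qquad W_m(Z)=\frac{2^{m+1}}{m!}\,\overline Z^{\,m}e^{-|Z|^2}. \tag{1}$$

### 4.2 General Isotropic Kernels

Let $\mathcal X$ be the unit ball. Since derivatives need not exist, we use circles instead. Draw a uniformly random orthonormal pair $(z_1,z_2)$. For each radius $r\in\{h,2h,\dots\}\cap(0,1]$, query
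$$r(z_1\cos\varphi_j+z_2\sin\varphi_j),\qquad \varphi_j=\frac{2\pi j}{5M},\quad 0\le j<5M .$$
The net $\mathcal N$ is chosen on the spheres with these radii. Write $(\theta\cdot z_1,\theta\cdot z_2)=\rho(\cos\alpha,\sin\alpha)$, and set
$$Y_m=\frac{\mathbf 1\{m\le d\rho^2\le m+1\}}{Z_m}\cdot\frac1{5M}\sum_j f\big(r(z_1\cos\varphi_j+z_2\sin\varphi_j)\big)\cos m(\varphi_j-\alpha). \tag{2}$$
The estimate is $Y(r\theta)=\sum_{m<M}\beta_mY_m$. The constants $Z_m$ and $\beta_m$ depend only on $m$, $M$ and $d$, and are given in Appendix B.2.

### 4.3 Performance Analysis

**Theorem 4.1.** *In the setting of Section 4.1, for every integer $M\ge1$ and $\eta\in(0,1)$, Algorithm 1 achieves $\mathbb E\|f-\hat f\|_\infty\le\tau(M)+5\eta$ with*
$$n\le C\,2^M M^2\,\eta^{-2}\,d\log\frac{2+R}{\eta}.$$

**Theorem 4.2.** *Let $k$ be any isotropic kernel on the unit ball, let $d$ exceed an absolute constant, and let $1\le M\le d^{1/4}$. Let $\eta,h\in(0,1)$ be such that $\|\psi_x-\psi_y\|\le\eta$ whenever $|x-y|\le2h$. Then Algorithm 1 achieves*
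$$\mathbb E\|f-\hat f\|_\infty\le(1+Cd^{-1/8})\,\tau(M)+4\eta\quad\text{with}\quad n\le C\,2^MM^2\,h^{-1}\eta^{-2}\,d\log\frac3{h\eta}.$$

Combining these results with Theorem 3.5 gives sharp statements for the two standard families.

**Corollary 4.3.** *Consider the SE kernel on $[0,1]^d$ with lengthscales $\ell_1,\dots,\ell_d\ge\ell\ge1$, and put $R^2=\sum_j(2\ell_j)^{-2}$. Fix $\varepsilon\in(0,1/2)$. Let $n(\varepsilon)$ and $n^{\rm ol}(\varepsilon)$ be the least $n$ with $r_n\le\varepsilon$ and $r_n^{\rm ol}\le\varepsilon$, respectively. As $R\to\infty$,*
$$\Big(\log2-\frac1{8\ell^2}-o(1)\Big)R^2\ \le\ \log n^{\rm ol}(\varepsilon)\ \le\ (\log2+o(1))R^2+\log d,$$
$$\log n(\varepsilon)\ \ge\ \frac12\Big(\log2-\frac1{8\ell^2}-o(1)\Big)R^2 .$$
*Hence $n^{\rm ol}(\varepsilon)=2^{(1+o(1))R^2}$ if $\ell\to\infty$ and $R^2/\log d\to\infty$. Moreover, $n(\varepsilon)$ is polynomially bounded in $d$ if and only if $R^2=O(\log d)$.*

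With equal lengthscales, the last condition reads $\ell=\Omega(\sqrt{d/\log d})$. This is within a factor $\sqrt{\log d}$ of the scaling recommended by Hvarfner et al. (2024).

**Corollary 4.4.** *Consider the Matérn kernel on the unit ball with fixed smoothness $\nu$ and lengthscale $\ell$. If $d\to\infty$, $\log n/\log d\to\infty$ and $\log_2n\le d^{1/4}$, then*
$$e_n^{\rm ol}=\frac{1+o(1)}{\sqrt{\Gamma(\nu+1)}}\Big(\frac{\nu}{\ell^2\log_2n}\Big)^{\nu/2},\qquad e_n\ge(2^{-\nu/2}-o(1))\,e_n^{\rm ol}.$$
*In this regime, the simple regret of Algorithm 1 is order-optimal among all adaptive randomized algorithms.*

**Remark 4.5.** The posterior variance does not predict the exponent in Corollary 4.3. Take equal lengthscales with $\ell,R\to\infty$, and put $p=(1-e^{-1/(2\ell^2)})/2$, so that $dp\sim R^2$. The Gram matrix on the vertices of the cube, divided by $2^d$, has as its eigenvalues the atoms of the law $\mathrm{Bernoulli}(p)^{\otimes d}$. All but $o(1)$ of the mass lies on atoms of size at most $p^{(1-o(1))R^2}$.

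For any $n$ queries, the average posterior variance on the vertices is at least one minus the sum of the $n$ largest eigenvalues. Bringing it below $1/2$ therefore takes $\ell^{(2-o(1))R^2}$ queries. Random exploration replaces the base $\ell^2$ by $2$.

**Remark 4.6.** Theorem 3.4 needs some assumption on the factors. Let $k(x,y)=\prod_j\cos(x_j-y_j)$ on the torus. Then
$$f(x)=\sum_{\sigma\in\{\pm1\}^d}c_\sigma e^{i\sigma\cdot x},\qquad \|f\|^2=2^d\sum_\sigma|c_\sigma|^2 .$$
The number $c_\sigma$ is the top Fourier coefficient of $t\mapsto f(t\sigma)$, so $2d+1$ queries determine it. For uniform $\sigma$, the estimate $\operatorname{Re}(2^dc_\sigma e^{i\sigma\cdot x})$ is unbiased and has second moment at most one. Algorithm 1 thus needs only $O(d^2\eta^{-2}\log(2d/\eta))$ queries. Deterministic approximation needs $\Omega(2^d)$, since the $\psi_x$ with $x\in\{0,\pi/2\}^d$ are orthonormal.

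## 5 Conclusion

Exact evaluations, randomization and adaptivity together do not remove the curse of dimensionality for the standard product kernels. For isotropic kernels, in the regimes described above, random exploration attains the optimal open-loop exponent, and adaptivity can save at most a square root in the budget. The exact adaptive exponent remains open. So does the classification of product kernels that violate Assumption 2.1.

## A Proofs of the Lower Bounds

We first prove Theorem 3.1 assuming its two lemmas.

Let $N=n^2$ in the adaptive case and $N=n$ in the open-loop case, and put $s=(N\kappa)^{1/7}$. We may assume $s<1/8$, since otherwise the bounds are trivial.

Let $\Psi$ be the family $\Phi$ in the adaptive case and $\Phi_\theta$ in the open-loop case, multiplied by $s^{3/2}\kappa^{-1/2}$. Its mask $\Xi$ satisfies $\mathbb E\|\Xi\|^2\le s^3$. Hence the event $\mathcal G=\{\|\Xi\|\le s\}$ has probability at least $1-s$. Draw an independent uniform sign $\sigma$ and set
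$$f=\frac{\sigma h_\theta+\Xi}{1+s}.$$
On $\mathcal G$, this function lies in the unit ball. The worst-case expected loss of any algorithm is therefore at least $\mathbb E[\text{loss}\cdot\mathbf 1_{\mathcal G}]$. To bound this expectation we condition on the seed, so the algorithm is deterministic.

Let $\mathbb P_{\theta,+}$, $\mathbb P_{\theta,-}$ and $\mathbb P_{\theta,0}$ be the laws of the transcript given $\theta$ when $\sigma$ is $1$, $-1$ and $0$. For $\sigma=0$, the query set $X$ is independent of $\theta$. In the adaptive case this holds because the mask does not depend on $\theta$, and in the open-loop case because $X$ is fixed. Lemma 3.2 thus gives
$$\mathbb E_0\|h_\theta\|_{\Psi,X}\le\sqrt{N\kappa}\,s^{-3/2}=s^2 .$$
By Markov's inequality and Lemma 3.3, applied to both signs,
$$\mathbb E_\theta\,\mathrm{TV}(\mathbb P_{\theta,+},\mathbb P_{\theta,-})\le3s. \tag{3}$$

*Simple regret.* Put $D=\sup(\sigma h_\theta)-\sigma h_\theta(\hat x)\in[0,2]$. The first term has mean at least $(\varepsilon-\varepsilon_0)/2$. By (3) and $|h_\theta|\le1$, we have $\mathbb E[\sigma h_\theta(\hat x)]\le3s$. Therefore
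$$\mathbb E[D\mathbf 1_{\mathcal G}]\ge(\varepsilon-\varepsilon_0)/2-5s .$$
On $\mathcal G$, the regret is at least $(D-2s)/(1+s)$. This gives the bound $(\varepsilon-\varepsilon_0)/2-8s$.

*Prediction error.* Choose $x_\theta$ with $h_\theta(x_\theta)\ge\varepsilon$, and put
$$D_\sigma=\min\big\{2,\ |(1+s)\hat f(x_\theta)-\sigma h_\theta(x_\theta)|\big\}.$$
For every transcript, $D_++D_-\ge2\varepsilon$. So (3) gives $\mathbb ED_\sigma\ge\varepsilon-3s$, and hence $\mathbb E[D_\sigma\mathbf 1_{\mathcal G}]\ge\varepsilon-5s$. On $\mathcal G$, the error is at least $(D_\sigma-s)/(1+s)$. This gives the bound $\varepsilon-8s$. $\square$

### A.1 Proof of Lemma 3.2

Let $P$ be the orthogonal projection of $\mathbb R^\Theta$ onto the span of the vectors $(u_a(x))_{a\in\Theta}$, $x\in X$. Define $Q$ in the same way from $v$. Both have trace at most $n$. On $X$,
$$u_\theta=\sum_aP_{\theta a}u_a,\qquad v_\theta=\sum_bQ_{\theta b}v_b,\qquad\text{and so}\qquad h_\theta=\sum_{a,b}P_{\theta a}Q_{\theta b}\,u_av_b .$$
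We have $\sum_aP_{\theta a}^2=P_{\theta\theta}$, and likewise for $Q$. It follows that $\|h_\theta\|_{\Phi,X}\le|\Theta|\sqrt{P_{\theta\theta}Q_{\theta\theta}}$. Averaging gives
$$\mathbb E\|h_\theta\|_{\Phi,X}\le\sum_\theta\sqrt{P_{\theta\theta}Q_{\theta\theta}}\le\sqrt{\operatorname{tr}P\,\operatorname{tr}Q}\le n .$$
Expanding only $v_\theta$ gives $\|h_\theta\|^2_{\Phi_\theta,X}\le|\Theta|Q_{\theta\theta}$, whose mean is at most $n$. $\square$

### A.2 Proof of Lemma 3.3

Write $\phi(x)=(\phi_i(x))_i$ and $h=c\cdot\phi$. Let $\Pi_t$ be the orthogonal projection onto the span of $\phi(x_1),\dots,\phi(x_t)$. Then
$$\|h\|_{\Phi,\{x_1,\dots,x_t\}}=|\Pi_tc| .$$
This quantity is nondecreasing in $t$ and is determined before the $t$-th answer.

If $\phi(x_t)$ lies in the earlier span, the answer is the same function of the past under both laws. Otherwise, let $\omega_t$ be the next Gram–Schmidt vector. Given the past, the answer is equivalent to $\omega_t\cdot\xi$ under $\mathbb P_0$, and to $\omega_t\cdot(\xi+c)$ under $\mathbb P_h$. By induction, the part of $\xi$ orthogonal to the earlier span is conditionally standard Gaussian. The two conditional laws are therefore $N(0,1)$ and $N(\omega_t\cdot c,1)$.

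Stop the algorithm just before the first query that would make $|\Pi_tc|>s$. By the chain rule, the stopped transcripts have KL divergence at most $s^2/2$. By Pinsker's inequality, their total variation distance is at most $s/2$.

The event $E=\{|\Pi_nc|\le s\}$ is determined by the stopped transcript, and on $E$ the stopped and full transcripts agree. For any event $A$,
$$\mathbb P_0(A)\le\mathbb P_0(A\cap E)+\mathbb P_0(E^c)\le\mathbb P_h(A)+s/2+\mathbb P_0(E^c).\qquad\square$$

### A.3 Proofs of Lemma 2.2 and Theorem 3.4

*Lemma 2.2.* In the first case, multiplication by $w$ is a bounded operator by the closed graph theorem. Choose $a,b$ with $w(a)\ne w(b)$, and set $F=e^{tw}\psi_a$ and $G=e^{-tw}\psi_b$. The reproducing property gives
$$\|F\|^2=1+2t\,w(a)+O(t^2),\qquad\|G\|^2=1-2t\,w(b)+O(t^2).$$
Their product is below one for small $t$ of the appropriate sign. In the second case, take $a=0$, $b=1$ and $F=G=e^{-1/(8\ell^2)}\psi_{1/2}$. $\square$

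*Theorem 3.4.* Consider coordinate $j$. Rescale so that $\|F\|^2=\|G\|^2=\gamma_j$, taking $F=G=0$ if $\gamma_j=0$. The matrix
$$\begin{pmatrix}\psi_a(x)&F(x)\\G(x)&\psi_b(x)\end{pmatrix}$$
has determinant zero for every $x$. Its entries can therefore be written as $u^{(j)}_p(x)v^{(j)}_q(x)$, for $p,q\in\{a,b\}$. The average of their squared norms is $(1+\gamma_j)/2$.

Let $\Theta$ be the product of these two-point sets, and put
$$u_\theta(x)=\prod_ju^{(j)}_{\theta_j}(x_j),\qquad v_\theta(x)=\prod_jv^{(j)}_{\theta_j}(x_j).$$
Norms of tensor products multiply, so $\mathbb E\|u_\theta v_{\theta'}\|^2=\kappa$. Also $h_\theta=\psi_\theta$, which has norm one and equals one at $\theta$.

Finally, $|k_j(a,b)|=|F(a)G(a)|\le\gamma_j$. At the point of $\Theta$ opposite to $\theta$, the value of $h_\theta$ is thus at most $\prod_j\gamma_j\le\kappa$. Apply Theorem 3.1 with $\varepsilon=1$ and $\varepsilon_0=\kappa$. $\square$

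### A.4 Proof of Theorem 3.5

We may assume $\tau(m)>0$. The kernel has the feature map
$$x\mapsto\big(e^{-t|x|^2/2}\sqrt{t^j/j!}\;x^{\otimes j}\big)_{j\ge0}\in\bigoplus_jL_2(\mu)\otimes(\mathbb R^d)^{\otimes j}.$$
Let $p_j(x)=\int e^{-t(1+|x|^2)/2}\,t^j/j!\;d\mu(t)$. For tensors $A_j$ of order $j$, pair the feature map with $(e^{-t/2}\sqrt{t^j/j!}\,\operatorname{Sym}A_j)_j$, where Sym denotes symmetrization. This shows that
$$\Big\|\sum_jp_j(x)\langle A_j,x^{\otimes j}\rangle\Big\|^2\le\sum_ja_j\,|\operatorname{Sym}A_j|^2. \tag{4}$$

Let $\Theta$ be the set of sign changes of $\theta^*$, and let $q=\lfloor m/2\rfloor$. Put
$$u_\theta(x)=(\theta\cdot x)^q,\qquad v_\theta(x)=\frac1{\tau(m)}\sum_{j\ge m}p_j(x)(\theta\cdot x)^{j-q}.$$
The series converges because $\sum_jp_j(x)|x|^j\le1$. By (4), $\|h_\theta\|\le1$. Moreover $h_\theta(\theta)=\tau(m)$ and $h_\theta(0)=0$.

Appending a unit vector to a tensor cannot increase the norm of its symmetrization, because $\operatorname{Sym}_{j+1}=\operatorname{Sym}_{j+1}(\operatorname{Sym}_j\otimes I)$. Hence (4) gives
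$$\|u_\theta v_{\theta'}\|^2\le\big|\operatorname{Sym}(\theta^{\otimes q}\otimes\theta'^{\otimes(m-q)})\big|^2 .$$
Put $S=\theta\cdot\theta'$. Averaging over permutations, the right side equals
$$\binom mq^{-1}\sum_i\binom qi\binom{m-q}iS^{2i}\ \le\ (m+1)2^{-m}(1+|S|)^m .$$
The variable $S$ is a Rademacher sum with coefficients $(\theta^*_j)^2$, so
$$\mathbb E(1+|S|)^m\le\mathbb Ee^{m|S|}\le2\exp\Big(\frac{m^2}2\sum_j(\theta_j^*)^4\Big).$$
Theorem 3.1 now applies with $\kappa=\kappa_m$, $\varepsilon=\tau(m)$ and $\varepsilon_0=0$. $\square$

## B Proofs of Theorems 4.1 and 4.2

Both proofs use the standard median-of-means bound.

**Lemma B.1.** *Suppose that $|\mathbb EY(x)-f(x)|\le\Delta$ and $\mathbb EY(x)^2\le V$ for all $x\in\mathcal N$. Then Algorithm 1 satisfies $\mathbb E\|f-\hat f\|_\infty\le\Delta+4\eta$.*

*Proof.* By Chebyshev's inequality, a group average is within $\eta$ of its mean with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians are within $\eta$ of these means with probability at least $1-\eta$. The error is then at most $\Delta+2\eta$. It is always at most $2$. $\square$

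### B.1 Proof of Theorem 4.1

We use the standard description of the Gaussian RKHS (Steinwart and Christmann, 2008, Section 4.4). It states that $F(y)=\sum_\alpha c_\alpha y^\alpha/\sqrt{\alpha!}$ with $\sum_\alpha c_\alpha^2=\|f\|^2$. Put $s_m^2=\sum_{|\alpha|=m}c_\alpha^2$. Orthogonality of the complex monomials and the Cauchy–Schwarz inequality give
$$\mathbb E|F_m(z)|^2=s_m^2,\qquad|F_m(\theta)|\le s_m/\sqrt{m!},\qquad\sum_ms_m^2\le1 .$$

*Bias.* Write $z=Z\theta+z^\perp$, where $Z=\theta\cdot z$ is independent of $z^\perp$. Given $z^\perp$, the value $F_m(z)$ is a polynomial in $Z$ of degree at most $m$, and its coefficient of $Z^m$ is $F_m(\theta)$. Rotational symmetry gives $\mathbb E[Z^jW_m(Z)]=0$ for $j<m$. Since $|Z|^2$ is a standard exponential variable,
$$\mathbb E[Z^mW_m(Z)]=\frac{2^{m+1}}{m!}\int_0^\infty u^me^{-2u}\,du=1 .$$
Thus $\mathbb E[F_m(z)W_m(Z)]=F_m(\theta)$.

Let $\pi_m$ be the Poisson probabilities with mean $R^2r^2\le R^2$. The bias of (1) is at most $\sum_{m\ge M}\sqrt{\pi_m}\,s_m\le\tau(M)$.

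*Second moment.* The inequality $(2u)^me^{-2u}\le m!$ gives $|W_m|^2\le2^{m+2}/m!$. Therefore
$$(\mathbb EY^2)^{1/2}\le\sum_{m<M}2^{(m+2)/2}\sqrt{\pi_m}\,s_m\le2^{(M+1)/2}.$$

*Real queries.* We have
$$F_m(z)=\frac1{m!}(\partial_a+i\partial_b)^mF(az_1+bz_2)\Big|_{a=b=0}.$$
Replace the derivatives by forward differences with step $h$. For $\|f\|\le1$, the entire functions $F$ satisfy $|F(y)|\le e^{|y|^2/2}$ on $\mathbb C^d$. Their derivatives of each fixed order are thus uniformly bounded on compact sets.

We can therefore choose $h$, depending on $z$ but not on $f$, so that the block lies in $\mathcal X$ and every $Y(x)$ changes by at most $\eta$. This changes $\hat f$ by at most $\eta$.

Finally, $\|\psi_x-\psi_y\|\le R|x-y|$, so there is a net of size at most $(1+2R/\eta)^d$. Each block has $M^2$ points. Lemma B.1 with $V=2^{M+1}$ completes the proof. $\square$

### B.2 Proof of Theorem 4.2

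*Facts on spherical harmonics.* Let $P_l=P_l^{[d]}$ be the Gegenbauer polynomial for $S^{d-1}$, normalized by $P_l(1)=1$. Let $N_l$ be the dimension of the space of spherical harmonics of degree $l$. Norms $\|\cdot\|_2$ refer to the uniform probability measure. We use the following standard facts (Atkinson and Han, 2012, Chapter 2).

- The sequence $N_l$ is nondecreasing, and $N_l\ge(d-1)^l/l!$.
- We have $|P_l|\le1$ on $[-1,1]$. The function $x\mapsto P_l(\theta\cdot x)$ has squared norm $1/N_l$.
- A harmonic $f_l$ of degree $l$ satisfies $|f_l|\le\sqrt{N_l}\|f_l\|_2$. Its average over the latitude $\{x:\theta\cdot x=s\}$ is $P_l(s)f_l(\theta)$.
- Laplace's formula states that $P_l^{[d]}(s)=\mathbb E(s+i\sqrt{1-s^2}\,\zeta)^l$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$.
- For $l\ge m$,
$$\frac{P_l^{(m)}}{m!}=\binom lm\,\pi_{lm}\,P^{[d+2m]}_{l-m},\qquad\pi_{lm}=\prod_{j<m}\frac{d+l+j-2}{d+2j-1}. \tag{5}$$

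Put $L=4M$. Since $M\le d^{1/4}$ and $d$ is large, $1\le\pi_{lm}\le2$ whenever $m<M$ and $m\le l<L$.

For a polynomial $P$, define
$$c_m(P,\rho)=\frac1{2\pi}\int_0^{2\pi}P(\rho\cos\varphi)\cos m\varphi\,d\varphi .$$
Jacobi's identity states that $\int_0^\pi Q(\cos\varphi)\cos m\varphi\,d\varphi=\frac1{(2m-1)!!}\int_0^\pi Q^{(m)}(\cos\varphi)\sin^{2m}\varphi\,d\varphi$ for polynomials $Q$. With the mean value theorem, it gives
$$c_m(P,\rho)=(\rho/2)^m\,P^{(m)}(s)/m!\quad\text{for some }|s|\le\rho. \tag{6}$$

*Decomposition.* Fix a radius $r$. On the sphere of this radius, the kernel is a mixture of the powers $(\theta\cdot\theta')^j$, with total weight at most $\tau(M)^2$ on $j\ge M$. Each power is positive definite, so it is a convex combination of $P_0,\dots,P_j$. The kernel thus equals $\sum_lb_lP_l$, with $b_l\ge0$, $\sum_lb_l=1$ and $\sum_{l\ge M}b_l\le\tau(M)^2$.

By Mercer's theorem, the harmonic expansion $f(r\theta)=\sum_lf_l(\theta)$ satisfies $\sum_lN_l\|f_l\|_2^2/b_l\le1$. It therefore converges uniformly, and
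$$\sum_lN_l\|f_l\|_2^2\le1,\qquad\sum_{l\ge M}|f_l(\theta)|\le\tau(M). \tag{7}$$

*Normalization.* The angle $\alpha$ is uniform and independent of $\rho$, and $\mathbb P(\rho^2>s)=(1-s)^{(d-2)/2}$. For $m<M$, the event $I_m=\{m\le d\rho^2\le m+1\}$ thus has probability at least $ce^{-m/2}$. Define
$$Z_m=\mathbb E[\mathbf 1_{I_m}c_m(P_m,\rho)],\qquad\lambda_{lm}=\mathbb E[\mathbf 1_{I_m}c_m(P_l,\rho)]/Z_m .$$
Equations (5) and (6), together with Stirling's bound, give
$$Z_m^2\ge c\Big(\frac m{4ed}\Big)^m\ge\frac{c'\,m!}{M(4d)^m}, \tag{8}$$
where $0^0=1$ and $c'>0$ is absolute. Also $N_L\ge((d-1)/(4M))^{4M}\ge(d^3/625)^M$. For large $d$ it follows that
$$Z_m^2N_L\ge d. \tag{9}$$

*Bias.* Given $(\rho,\alpha)$, the direction of the $j$-th query is uniform on the latitude $\rho\cos(\varphi_j-\alpha)$. Averaging over $\alpha$ and $\rho$ gives
$$\mathbb EY_m=\sum_l\lambda_{lm}f_l(\theta).$$
Here $\lambda_{lm}=0$ for $l<m$, and $\lambda_{mm}=1$.

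Suppose that $m<l<L$. The variable $\zeta$ in Laplace's formula for dimension $d+2m$ satisfies $(\mathbb E\zeta^L)^{1/L}\le\sqrt{L/(d-1)}$. Hence
$$|P^{[d+2m]}_{l-m}(s)|\le\big(4\sqrt{M/d}\big)^{l-m}\qquad\text{for }s^2\le M/d .$$
Using (5), (6) and $\binom lm\le L^{l-m}$, we obtain
$$|\lambda_{lm}|\le2\big(16M^{3/2}d^{-1/2}\big)^{l-m}\le2\big(16d^{-1/8}\big)^{l-m}.$$

Suppose next that $l\ge L$. Each query direction is uniform on the sphere. So (2), applied to any function $g$ on the sphere, has root mean square at most $\|g\|_2/Z_m$. Taking $g(x)=P_l(\theta\cdot x)$ and using (9) gives $|\lambda_{lm}|\le d^{-1/2}$.

Combining the two cases, for every $l$,
$$\sum_{m<M,\ m\ne l}|\lambda_{lm}|\le Cd^{-1/8}\le\tfrac12. \tag{10}$$

Let $(\beta_m)_{m<M}$ solve the triangular system $\sum_m\lambda_{lm}\beta_m=1$, $l<M$. By (10), $|\beta_m|\le2$. Then
$$\mathbb EY(r\theta)-f(r\theta)=\sum_{l\ge M}\Big(\sum_{m<M}\lambda_{lm}\beta_m-1\Big)f_l(\theta).$$
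By (7) and (10), this is at most $(1+Cd^{-1/8})\tau(M)$ in absolute value.

*Second moment.* Split $f$ into the degrees below $L$ and the rest. By (7) and (9), the rest contributes at most one to $(\mathbb EY_m^2)^{1/2}$.

On the random circle, the low-degree part is a trigonometric polynomial of degree below $L$. The $5M$ equally spaced points therefore recover its $m$-th Fourier coefficient exactly, for each $m<M$. The average in (2) is bounded by the modulus of this coefficient.

As a function of the angle, the low-degree part is a stationary process with second-moment function $\sum_{l<L}\|f_l\|_2^2P_l(\cos\varphi)$. By (5), (6) and (7), the mean squared modulus of its $m$-th coefficient is
$$\sum_{m\le l<L}\|f_l\|_2^2\,c_m(P_l,1)\ \le\ \max_{m\le l<L}2^{1-m}\binom lm\frac{l!}{(d-1)^l}\ \le\ \frac{4\,m!}{(2d)^m}.$$
The last step uses $\binom lm\,l!/m!\le L^{2(l-m)}$, $L^2\le d-1$ and $(d/(d-1))^m\le2$. Dividing by (8) gives $\mathbb EY_m^2\le CM2^m$. Summing the root mean squares over $m<M$ gives $\mathbb EY^2\le CM2^M$.

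*Query count.* The union of Euclidean $h$-nets on the sampled spheres is a $2h$-net of the ball. It has at most $h^{-1}(3/h)^d$ points. Each block has at most $5M/h$ points. Lemma B.1 completes the proof. $\square$

### B.3 Proofs of the Corollaries

*Corollary 4.3.* The map $x\mapsto\big((x_j-\tfrac12)/(\ell_jR)\big)_j$ sends the cube to a box inscribed in the unit ball. It turns the kernel into $\exp(-R^2|x-y|^2/2)$, whose degree weights are Poisson with mean $R^2$. A vertex is given by $\theta_j^*=1/(2\ell_jR)$, and $\sum_j(\theta^*_j)^4\le1/(4\ell^2R^2)$.

For $m=\lfloor R^2-R^{3/2}\rfloor$, Chebyshev's inequality gives $\tau(m)\to1$, while
$$\log(1/\kappa_m)\ge\Big(\log2-\frac1{8\ell^2}-o(1)\Big)R^2 .$$
Theorem 3.5 gives both lower bounds.

For $M=\lceil R^2+R^{3/2}\rceil$, we have $\tau(M)\to0$. Theorem 4.1 with $\eta=\varepsilon/20$ gives the upper bound. If $R$ is bounded, a bounded $M$ suffices and $n=O(d)$. The statement on polynomial complexity follows. $\square$

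*Corollary 4.4.* For the Matérn kernel, $\mu$ is the law of $\nu/(\ell^2G)$ with $G\sim\mathrm{Gamma}(\nu,1)$. Thus
$$\mu([m,\infty))\sim\frac1{\Gamma(\nu+1)}\Big(\frac\nu{\ell^2m}\Big)^{\nu}\qquad(m\to\infty).$$
Poisson variables concentrate exponentially around their means, so $\tau(m)^2$ has the same asymptotics.

Fix $\delta\in(0,1)$. Apply Theorem 3.5 with $m=\lceil(1+\delta)\log_2n\rceil$ in the open-loop case, and with $m=\lceil(2+\delta)\log_2n\rceil$ in the adaptive case. The subtracted terms are $n^{-\delta/7+o(1)}=o(\tau(m))$.

For the upper bound, apply Theorem 4.2 with $M=\lfloor(1-\delta)\log_2n\rfloor$ and $\eta=M^{-\nu}$. The map $x\mapsto\psi_x$ is Hölder continuous uniformly in $d$, so we may take $h=M^{-O(1)}$. The number of queries is $d\,n^{1-\delta}(\log n)^{O(1)}$, which is eventually at most $n$. The error is at most $(1+o(1))\tau(M)$.

Letting $\delta\to0$ proves the two displayed claims. The claim on simple regret follows from $r_n^{\rm ol}\le2e_n^{\rm ol}$ and the regret bound in Theorem 3.5. $\square$
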